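# Narrower confidence intervals for the relative error of heterogeneous treatment effect estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two heterogeneous treatment effect (HTE) estimators can be compared through a confidence interval for their relative error. Gao (2024) built such an interval from the efficient influence function, in a model with bounded outcomes and additive independent noise. We show that it can be narrowed for every non-degenerate distribution in that model, under the same conditions on the nuisance estimators. Our estimator uses control variates generated by the complex zeros of the moment generating function of the noise. The noise law is unknown and need not have a density, and the outcome regressions may converge arbitrarily slowly. For many noise laws, including uniform and finitely supported ones, the limit variance is that of an oracle who averages the true losses. A matching lower bound shows that our variance is optimal for black-box nuisance estimators. The new interval is never wider than Gao's, and it keeps its pointwise validity when the noise is not independent.

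## 1 Introduction

A practitioner who has fitted several HTE estimators must decide which to use. Their errors cannot be read off a test set, because no unit reveals both potential outcomes. Gao (2024) showed that the difference between two errors, the relative error, can still be estimated at the parametric rate. Theorem 4.1 of that paper gives a confidence interval when the nuisance estimators are consistent and the product of their errors is $o_p(n^{-1/2})$.

The variance behind that interval has two parts. One comes from sampling the covariates. The other is proportional to the noise variance $\sigma^2$, and it dominates when both candidates are accurate. The total equals the nonparametric efficiency bound, and later work on relative errors has not reduced it. The classical way to reduce the second part is to replace residuals by likelihood scores. In general this adds a bias quadratic in the error of the outcome regressions, which forfeits the robustness that makes relative errors attractive.

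In this paper we reduce the second part without adding such a bias. Under the conditions of Gao's theorem, we replace $\sigma^2$ by a constant $\sigma_\infty^2$ that is strictly smaller for every bounded non-degenerate noise law and is often zero. We prove that $\sigma_\infty^2$ cannot be improved under these conditions. We also find the optimal constant when the outcome regressions are known to converge at a polynomial rate.

**Organization.** Section 2 gives the model and reviews earlier work. Section 3 recalls Gao's theorem and defines the constants that replace $\sigma^2$. Section 4 contains the estimator, the main theorem and the lower bound. Section 5 works out examples, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Formulation and background

### 2.1 Potential outcome model

The test data are i.i.d. copies $Z_1,\dots,Z_n$ of $Z=(X,W,Y)$, where $X\in\mathbb R^d$, $W\in\{0,1\}$ and $Y=Y(W)$. We assume SUTVA, unconfoundedness and overlap. Write
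$$e(x)=\mathbb P(W=1\mid X=x),\qquad \mu_w(x)=\mathbb E[Y(w)\mid X=x],\qquad \tau=\mu_1-\mu_0.$$
Let $\epsilon=Y-\mu_W(X)$ have law $F$ and variance $\sigma^2>0$.

The model of Gao (2024, Section 2.1) is $Y(w)=\mu_w(X)+\epsilon$ with $\epsilon$ independent of $X$. Together with unconfoundedness, it gives
$$\epsilon\perp (X,W). \tag{I}$$
We assume (I) unless we say otherwise.

### 2.2 Relative error

The candidates $\hat\tau_1,\hat\tau_2$ are fitted on other data and treated as fixed functions. Put
$$g=\hat\tau_1-\hat\tau_2,\qquad D=(\hat\tau_1-\tau)^2-(\hat\tau_2-\tau)^2,\qquad h(x,w)=-2g(x)\Big(\frac{w}{e(x)}-\frac{1-w}{1-e(x)}\Big).$$
The relative error is $\delta=\mathbb E[D(X)]$. Its nonparametric efficient influence function (EIF) is $\varphi=D(X)-\delta+h(X,W)\epsilon$, with variance $V_{\rm EIF}=\mathbb E\varphi^2$. Under (I),
$$V_{\rm EIF}=V_0+H\sigma^2,\qquad V_0=\mathrm{Var}(D(X)),\qquad H=\mathbb Eh^2=4\,\mathbb E\frac{g^2(X)}{e(X)(1-e(X))}.$$
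Here $V_0$ is the limit variance of an oracle who sees every $\tau(X_i)$ and averages the $D(X_i)$.

### 2.3 Literature of HTE evaluation and variance reduction

The closest work is Gao (2024). Guo, Li, Tian and Wu (2025) allow a misspecified outcome model when a propensity model is correct. Guo and Gao (2025) select among several candidates. Both keep the one-step form of the estimator, whose variance is $V_{\rm EIF}$ when the nuisance estimators are consistent.

Gains from non-Gaussian noise go back to adaptive estimation (Bickel, 1982). Kim (2026) obtains them for average treatment effects under a structured regression model. Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) use non-Gaussian *treatment* noise to reduce bias. Our Section 4.3 relies on the same cancellation as the residual cumulants of the latter paper. Bonhomme, Jochmans and Weidner (2024, 2026) construct higher-order orthogonal moments for a specified likelihood. Young and Shah (2024) minimize variance within a class of robust estimators. Our lower bound uses the black-box formulation of Balakrishnan, Kennedy and Wasserman (2023), with rough random perturbations in the spirit of Robins and Ritov (1997).

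Several ingredients are classical. Subtracting unbiased estimators of zero goes back at least to Lehmann and Scheffé (1950). Bondesson (1975) relates minimum variance estimation in a known location family to the zeros of the characteristic function. The constants in Section 3.2 are versions of the bounds of Bhattacharyya (1946) and Barankin (1949). Lemma B.3 is a form of the approximation theorem for mean-periodic functions (Schwartz, 1947; Malgrange, 1956), which we reprove by the standard transform argument (Kahane, 1959).

Our contribution is an estimator that exploits these zeros when the noise law is unknown and the residuals are contaminated by slowly converging regressions, together with a proof of its optimality.

## 3 One-step estimator and issues

### 3.1 Relative error estimation via influence functions

Nuisance estimators $\tilde\mu_0,\tilde\mu_1,\tilde e$ are cross-fitted over a fixed number $K$ of folds of nearly equal size (Chernozhukov et al., 2018). Substituting them into $D$ and $h$ gives $\tilde D$ and $\tilde h$. For each unit, use the fit that excludes its fold and set
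$$R_i=Y_i-\tilde\mu_{W_i}(X_i),\qquad \tilde h_i=\tilde h(X_i,W_i),\qquad \Gamma_i=\tilde D(X_i)+\tilde h_iR_i.$$
With $\mathbb P_n$ the sample average, Gao's estimators are $\hat\delta_{\rm EIF}=\mathbb P_n\Gamma$ and $\hat V_{\rm EIF}=\mathbb P_n(\Gamma-\hat\delta_{\rm EIF})^2$.

**Theorem 3.1** (Gao, 2024, Theorem 4.1). *Assume the following for every fold and for $w=0,1$.*

- *(a) $|Y|,|\hat\tau_1|,|\hat\tau_2|,|\tilde\mu_w|\le B$, and $e,\tilde e\in[\eta,1-\eta]$ for some $\eta>0$.*
- *(b) $\|\tilde\mu_w-\mu_w\|_2$ and $\|\tilde e-e\|_2$ are $o_p(1)$, and $\|(\tilde\mu_w-\mu_w)(\tilde e-e)\|_1=o_p(n^{-1/2})$.*
- *(c) $\mathbb E g^2(X)>0$.*

*Then $\sqrt n(\hat\delta_{\rm EIF}-\delta)\to_d\mathcal N(0,V_{\rm EIF})$ and $\hat V_{\rm EIF}\to_pV_{\rm EIF}$.*

Norms are taken under the law of $X$. Gao's statement lists the bounds on $Y$ and $e$. The bounds on the nuisance estimators are invoked in the proofs there, and the bound on the candidates is what turns (b) into a bound on the remainder.

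### 3.2 Issues of the one-step estimator

The variance $V_{\rm EIF}$ is efficient in the nonparametric model, but it makes no use of (I). Suppose, for example, that $\epsilon=\pm1$ with equal probability, and let $\psi(y)=\sin(\pi y/2)$. Then
$$\psi(\epsilon)=\epsilon,\qquad \mathbb E\psi(\epsilon+t)=0\quad\text{for all }t.$$
Replacing $R_i$ by $R_i-\psi(R_i)$ therefore adds no bias, whatever the error of $\tilde\mu_w$. As that error vanishes, the replacement removes all the noise.

To describe the general case, define
$$\begin{aligned}
\mathcal U_k&=\{\psi\in C^\infty(\mathbb R):\ \mathbb E\psi(\epsilon+t)=O(|t|^{k+1})\text{ as }t\to0\},\qquad k=0,1,\dots,\\
\mathcal U_\infty&=\{\psi\in C^\infty(\mathbb R):\ \mathbb E\psi(\epsilon+t)=0\text{ for all }t\text{ near }0\}.
\end{aligned}$$
For $0\le k\le\infty$, put
$$\sigma_k^2=\inf_{\psi\in\mathcal U_k}\mathbb E(\epsilon-\psi(\epsilon))^2,\qquad V_k=V_0+H\sigma_k^2.$$
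Let $[y_-,y_+]$ be the smallest interval that carries $F$. Let $I(F)=\sup_\psi(\mathbb E\psi'(\epsilon))^2/\mathbb E\psi^2(\epsilon)\in(0,\infty]$ be the Fisher information for location (Huber, 1981).

**Proposition 3.2.** *Let $F$ be bounded, with mean zero and $\sigma^2>0$.*

- *(i) $0=\sigma_0^2\le\sigma_1^2\le\sigma_2^2\le\dots\le\sigma_\infty^2<\sigma^2$.*
- *(ii) $\sigma_1^2=1/I(F)$. If $F$ has a density $f\in C^k(\mathbb R)$ and the matrix $J=(\int f^{(i)}f^{(j)}/f)_{1\le i,j\le k}$ is finite, then $\sigma_k^2=(J^{-1})_{11}$.*
- *(iii) Suppose $F([y_-,y_-+s])$ and $F([y_+-s,y_+])$ are at least $cs^\gamma$ for small $s$, where $c>0$ and $\gamma\ge0$. Then $\sigma_\infty^2=\sigma^2_{\lfloor\gamma/2\rfloor}$. In particular, $\sigma_\infty^2=0$ if $\gamma<2$.*

The difficulty is that $\mathcal U_\infty$ depends on the unknown $F$. Under (b), the law of the residuals may approach $F$ arbitrarily slowly, while the bias must be $o_p(n^{-1/2})$.

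## 4 Relative error estimation and inference

### 4.1 Relative error estimation via control variates

Let $M(z)=\mathbb E\,\mathrm e^{z\epsilon}$ for $z\in\mathbb C$. Write $R=\epsilon+\Delta$, where $\Delta=\mu_W(X)-\tilde\mu_W(X)$. With the fitted functions held fixed, (I) gives
$$\frac{\mathbb E[\tilde h\,\mathrm e^{zR}]}{\mathbb E[\mathrm e^{zR}]}=\frac{\mathbb E[\tilde h\,\mathrm e^{z\Delta}]}{\mathbb E[\mathrm e^{z\Delta}]}. \tag{1}$$
The factor $M$ cancels. When $\Delta$ is small, the ratio has no pole in a large disc, so its Laurent coefficients of negative index vanish *exactly*. The sample ratio does have poles, near the zeros of $M$. Its Laurent coefficients are our control variates.

Draw independent radii $\rho_l\sim\mathrm{Unif}(l,l+1)$, $l\ge1$, independently of the data. All results hold for almost every draw. For a function $u$ of $z$, write
$$[u]_{l,j}=\frac1{2\pi}\int_0^{2\pi}u(\rho_l\mathrm e^{\mathrm i\theta})\,\mathrm e^{-\mathrm ij\theta}\,d\theta.$$
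These coefficients are real for all the functions used below.

> **Algorithm 1.** *Input:* a level $L\ge1$ and an order $k\in\{1,2,\dots,\infty\}$. The default is $k=\infty$.
>
> 1. Compute $\hat M(z)=\mathbb P_n\mathrm e^{zR}$ and $\hat T(z)=\mathbb P_n[\tilde h\,\mathrm e^{zR}]/\hat M(z)$.
> 2. Over the indices $1\le l\le L$, and $-L\le j\le-1$ or $k<j\le L$, form the vectors
> $$\hat c=\big([\hat T]_{l,j}\big),\qquad \hat U_i=\big([(\tilde h_i-\hat T)\,\mathrm e^{zR_i}/\hat M]_{l,j}\big).$$
> 3. Let $\hat\beta$ minimize $\mathbb P_n(\Gamma-\hat\delta_{\rm EIF}-\beta^\top\hat U)^2+\|\beta\|^2/L$.
> 4. Compute the model check
> $$\hat\Lambda=\max_{l\le L,\ -n\le j\le-1}\ \sup_{x,w}\ \Big|\big[\mathbb P_n(\mathbf 1\{X\le x,W=w\}\mathrm e^{zR})/\hat M\big]_{l,j}\Big|,$$
> where $X\le x$ is meant coordinatewise. If $\hat\Lambda>n^{-1/4}$, reset $\hat\beta=0$.
>
> *Output:* $\hat\delta=\hat\delta_{\rm EIF}-\hat\beta^\top\hat c$, the variance estimate $\hat V=\mathbb P_n(\Gamma-\hat\delta_{\rm EIF}-\hat\beta^\top\hat U)^2$, and the interval $\hat\delta\pm q_{1-\alpha/2}(\hat V/n)^{1/2}$, with $q_{1-\alpha/2}$ the standard normal quantile.

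We say that the algorithm *has limit variance $V$* if $\sqrt n(\hat\delta-\delta)\to_d\mathcal N(0,V)$ and $\hat V\to_pV$. When $V>0$, the interval then has asymptotic coverage $1-\alpha$.

Let $r_n\to0$, with $r_n\ge n^{-1/2}$, be any sequence such that the three $L_2$ errors in (b) are $O_p(r_n)$. Condition (b) guarantees that one exists.

**Theorem 4.1.** *Assume conditions (a)–(c) of Theorem 3.1, and take $k=\infty$.*

- *(i) In every sample, $\hat V\le\hat V_{\rm EIF}$.*
- *(ii) For fixed $L$, the algorithm has limit variance $V_0+Hv_L$ with $0<v_L\le\sigma^2$. Moreover $v_L<\sigma^2$ whenever $L\ge8B/\sigma^2$, and $v_L\to\sigma_\infty^2$ as $L\to\infty$.*
- *(iii) If $L\to\infty$ with $L^2=o(\log(1/r_n))$, the algorithm has limit variance*
$$V_\infty=V_0+H\sigma_\infty^2<V_{\rm EIF}.$$
- *(iv) Drop (I), and suppose $V_{\rm EIF}>0$. For fixed $L$, the algorithm still has a limit variance, and it lies in $(0,V_{\rm EIF}]$.*

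### 4.2 Advantages over the one-step estimator

- (i) *The conditions are the same.* Part (ii) needs no rate for $\tilde\mu_w$, and part (iii) uses $r_n$ only to tune $L$. In a randomized trial, consistency of $\tilde\mu_w$ is enough, as in Theorem 3.1.
- (ii) *The gain is strict throughout the model.* No density, smoothness or symmetry is assumed for $F$.
- (iii) *The noise can disappear.* If $\gamma<2$ in Proposition 3.2, the limit variance is the oracle variance $V_0$. In that case $V_\infty/V_{\rm EIF}\le\|\hat\tau_1+\hat\tau_2-2\tau\|_\infty^2/(16\sigma^2)$, because $D=g(\hat\tau_1+\hat\tau_2-2\tau)$ and $H\ge16\,\mathbb Eg^2$. The gain is therefore unbounded as the candidates improve.

### 4.3 Beyond consistent outcome regressions

A known rate for $\tilde\mu_w$ makes the coefficients of positive index usable as well.

**Theorem 4.2.** *Let $1\le k<\infty$. Assume (a)–(c) and*

- *(d) $\sqrt n\,\|\tilde\mu_w-\mu_w\|_{k+1}^{k+1}=O_p(r_n)$ for every fold and $w=0,1$.*

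*Then parts (i)–(iii) of Theorem 4.1 hold for the algorithm of order $k$, with $\sigma_k^2$ and $V_k$ in place of $\sigma_\infty^2$ and $V_\infty$.*

The case $k=1$ also improves Gao's theorem on the absolute error $\phi(\hat\tau)=\mathbb E(\hat\tau(X)-\tau(X))^2$.

**Corollary 4.3.** *Assume (a) and $\phi(\hat\tau)>0$. Assume that all three $L_2$ errors are $o_p(n^{-1/4})$, and choose $r_n$ so that (d) holds with $k=1$. Run Algorithm 1 with $k=1$, with $L$ as in Theorem 4.1(iii), with $\hat\tau_1=\hat\tau$, and with the cross-fitted $\tilde\tau=\tilde\mu_1-\tilde\mu_0$ in place of $\hat\tau_2$. As an estimator of $\phi(\hat\tau)$, it has limit variance*
$$\mathrm{Var}\big((\hat\tau-\tau)^2(X)\big)+\frac4{I(F)}\,\mathbb E\frac{(\hat\tau-\tau)^2(X)}{e(X)(1-e(X))}.$$

Theorem 3.1 of Gao (2024) has the strictly larger factor $\sigma^2$ in place of $1/I(F)$.

### 4.4 Optimality

Fix a law $P^\circ$ that satisfies (I), (a) and (c), with regressions $\mu_w^\circ$ and an atomless covariate law $P_X^\circ$. Let $\mathcal P(s)$ contain the laws that satisfy (I), have the same $e$ and $F$ as $P^\circ$, and obey
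$$\max_w\|\mu_w-\mu_w^\circ\|_\infty\le s,\qquad \|dP_X/dP_X^\circ-1\|_\infty\le s.$$
Thus $\mu_w^\circ$ plays the role of a black-box estimate with accuracy $s$. For $t>0$, define
$$\pi_n(s,t)=\sup_{\check\delta}\ \inf_{P\in\mathcal P(s)}P\big(\sqrt n\,|\check\delta-\delta(P)|\le t\big),\qquad \pi^{(k)}(t)=\mathbb P\big(|\mathcal N(0,V_k)|\le t\big).$$
Here $V_k$ is computed under $P^\circ$. The supremum runs over all estimators, which may be randomized and may use $P^\circ$, and hence $e$ and $F$.

**Theorem 4.4.**

- *(i) There is a sequence $s_n^*\to0$ such that $\pi_n(s_n,t)\to\pi^{(\infty)}(t)$ for all $t>0$ whenever $s_n^*\le s_n\to0$.*
- *(ii) Let $1\le k<\infty$. If $\sqrt n\,s_n^k\to\infty$ and $\sqrt n\,s_n^{k+1}\to0$, then $\pi_n(s_n,t)\to\pi^{(k)}(t)$ for all $t>0$.*

*Algorithm 1, with $\tilde\mu_w=\mu_w^\circ$ and $\tilde e=e$, attains both limits without using $F$.*

So $V_\infty$ is the best variance that conditions (a)–(c) can guarantee. For accuracy $n^{-\kappa}$ with $1/(2k+2)<\kappa<1/(2k)$, the best variance is $V_k$.

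## 5 Worked examples

The following values come from Proposition 3.2.

| Noise law | Gao's constant $\sigma^2$ | Optimal constant $\sigma_\infty^2$ |
|---|---|---|
| finitely supported | positive | $0$ |
| uniform on $[-1,1]$ | $1/3$ | $0$ |
| centered truncated normal | positive | $0$ |
| $f\propto(1-y^2)_+^2$ | $1/7$ | $1/I(F)=1/10$ |
| $f\propto(1-y^2)_+^{\gamma-1}$, $\gamma>6$ | $1/(2\gamma+1)$ | strictly between $1/I(F)$ and $\sigma^2$ |

For the last row, three integrations by parts give
$$J_{13}=6(\gamma-1)\,\mathbb E\big[(1+\epsilon)^{-4}+(1-\epsilon)^{-4}\big]>0.$$
Hence $\sigma_3^2=(J^{-1})_{11}>1/J_{11}$. The classical constant $1/I(F)$ is therefore not attainable in general under (b).

For a complete example, take $e=1/2$, let $X$ and $\epsilon$ be uniform on $[-1,1]$, and let $\tau=\hat\tau_2=0$ and $\hat\tau_1(x)=x/2$. Then $V_\infty=V_0=1/180$ and $V_{\rm EIF}=81/180$. The new interval is asymptotically nine times narrower.

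## 6 Discussions

In the additive noise model with bounded outcomes, the one-step interval for the relative error can always be narrowed at no cost in nuisance rates. Algorithm 1 does so by the optimal amount. We note three limitations.

- The results are asymptotic, and we have not run simulations. The approach to $\sigma_\infty^2$ may be slow when it depends on a small mass near the edges of $F$.
- The gain relies on (I), which excludes binary outcomes with a non-constant mean. Theorem 4.1(iv) protects against each fixed violation of (I), but not uniformly against violations of order $n^{-1/2}$.
- Gao's estimator is exactly unbiased when the propensity score, or the pair of outcome regressions, is exactly right. We do not claim this finite-sample property for $\hat\delta$.

## References

- Balakrishnan, S., Kennedy, E. H., Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
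- Barankin, E. W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* 20.
- Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.
- Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10.
- Bondesson, L. (1975). Uniformly minimum variance estimation in location parameter families. *Ann. Statist.* 3.
- Bonhomme, S., Jochmans, K., Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.
- Bonhomme, S., Jochmans, K., Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.
- Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- Gao, Z. (2024). Trustworthy assessment of heterogeneous treatment effect estimator via analysis of relative error. arXiv:2412.18803.
- Guo, J., Gao, Z. (2025). Reliable selection of heterogeneous treatment effect estimators. arXiv:2511.18464.
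- Guo, J., Li, H., Tian, Y., Wu, P. (2025). A relative error-based evaluation framework of heterogeneous treatment effect estimators. arXiv:2510.16419.
- Huber, P. J. (1981). *Robust Statistics.* Wiley.
- Jin, J., Mackey, L., Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
- Kahane, J.-P. (1959). *Lectures on Mean Periodic Functions.* Tata Institute.
- Kim, M. (2026). Structured semiparametric estimation of average treatment effects with treatment-specific non-Gaussian error distributions. arXiv:2604.07770.
- Lehmann, E. L., Scheffé, H. (1950). Completeness, similar regions, and unbiased estimation: Part I. *Sankhyā* 10.
- Mackey, L., Syrgkanis, V., Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML.*
- Malgrange, B. (1956). Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution. *Ann. Inst. Fourier* 6.
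- Robins, J. M., Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- Schwartz, L. (1947). Théorie générale des fonctions moyenne-périodiques. *Ann. of Math.* 48.
- van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Young, E. H., Shah, R. D. (2024). ROSE random forests for robust semiparametric efficient estimation. arXiv:2410.03471.

## Appendix A. Notations

By (a), $|\epsilon|,|R|,|\Delta|\le2B$. For a quantity that involves fitted functions, $\bar{\mathbb E}$ integrates over a fresh observation with the fit held fixed, and then averages over folds in proportion to their sizes.

Constants $C$ may depend on $B,\eta,K,d,k,F$ and the radii, but not on $n$ or $L$. We write $\tilde O(a_n)$ for a quantity that is $O_p(\mathrm e^{CL^2}a_n)$ for some $C$. For fixed $L$, and for $L$ as in Theorem 4.1(iii), $\mathrm e^{CL^2}r_n\to0$ for every $C$. Hence $\tilde O(r_n)=o_p(1)$ and $\tilde O(n^{-1/2})=o_p(n^{-1/4})$.

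Put $\psi_{l,j}(y)=[\mathrm e^{zy}/M(z)]_{l,j}$. Let $\chi_k$ be the projection of the identity function onto $\mathcal U_k^\perp$ in $L_2(F)$. Then
$$\mathbb E\chi_k(\epsilon)=0,\qquad \mathbb E\chi_k^2(\epsilon)=\mathbb E[\epsilon\chi_k(\epsilon)]=\sigma_k^2.$$

We use the following consequence of Laurent's theorem.

**(L)** Let $u$ be meromorphic in the plane, with no pole on $|z|=\rho_l$. Then $[u]_{l,j}=0$ for all $j<0$ if and only if $u$ has no pole in $|z|<\rho_l$. In that case $[u]_{l,j}=\rho_l^ju^{(j)}(0)/j!$ for $j\ge0$.

## Appendix B. Proofs

### B.1 The noise law

**Lemma B.1.** *(i) For almost every draw of the radii, there is a $C$ such that $\min_{|z|=\rho_l}|M(z)|\ge\mathrm e^{-Cl^2}$ for all $l$. (ii) $M$ has a zero in $|z|\le8B/\sigma^2$.*

*Proof.* We have $M(0)=1$ and $|M(z)|\le\mathrm e^{2B|z|}$.

(i) Put $t=l+1$. By Jensen's formula, $M$ has $N\le8Bt/\log2$ zeros in $|z|<2t$. Divide $M$ by their Blaschke product for that disc. The quotient $G$ has no zero in the disc, and satisfies $|G|\le\mathrm e^{4Bt}$ and $|G(0)|\ge1$. Harnack's inequality for $4Bt-\log|G|$ gives $|G|\ge\mathrm e^{-8Bt}$ on $|z|\le t$. On this smaller disc, the Blaschke factor of a zero $a$ has modulus at least $|z-a|/(3t)$.

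The probability that $\rho_l$ lies within $l^{-3}$ of the modulus of one of these zeros is at most $2Nl^{-3}=O(l^{-2})$. By Borel–Cantelli, $|M|\ge\mathrm e^{-8Bt}(3tl^3)^{-N}$ on $|z|=\rho_l$ for all large $l$. The remaining circles almost surely contain no zero.

(ii) Suppose $M$ has no zero in $|z|<\rho$. Then $\log M=\sigma^2z^2/2+\cdots$ is analytic there, with real part at most $2B\rho$. The Borel–Carathéodory coefficient bound gives $\sigma^2/2\le4B\rho/\rho^2$, so $\rho\le8B/\sigma^2$. ∎

For $x>0$, put $u_\pm(x)=\pm y_\pm x-\log M(\pm x)\ge0$. For every $s>0$,
$$u_+(x)\le sx-\log F([y_+-s,y_+]), \tag{2}$$
and similarly for $u_-$. In particular $u_\pm(x)=o(x)$ as $x\to\infty$.

**Lemma B.2.** *Let $\chi\in L_2(F)$, and suppose $Q(z)=\mathbb E[\chi(\epsilon)\mathrm e^{z\epsilon}]/M(z)$ is entire. Then $Q$ has exponential type, and*
$$|Q(\pm x+\mathrm iy)|\le\mathbb E|\chi(\epsilon)|\cdot\mathrm e^{16u_\pm(2x)}\qquad\text{for }|y|\le x. \tag{3}$$
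*Moreover, $\chi$ is orthogonal to $\mathcal U_\infty$.*

*Proof.* We may assume $\mathbb E|\chi(\epsilon)|=1$. Let $\mathbb D\subset\mathbb D'$ be discs with centers $z$ and $z'$. Let $w\ge0$ be superharmonic on $\mathbb D'$ with $\log|Q|\le w$. Since $\log|Q|$ is subharmonic, the two mean value inequalities give
$$\log|Q(z)|\le\frac1{|\mathbb D|}\int_{\mathbb D'}w\le\frac{|\mathbb D'|}{|\mathbb D|}\,w(z').$$
First take $\mathbb D=\mathbb D(z,|z|)$, $\mathbb D'=\mathbb D(0,2|z|)$ and $w=4B|z|-\log|M|$. This gives $\log|Q(z)|\le16B|z|$. Next, for $z=x+\mathrm iy$ with $|y|\le x$, take $\mathbb D=\mathbb D(z,x/2)$, $\mathbb D'=\mathbb D(2x,2x)$ and $w(\zeta)=y_+\mathrm{Re}\,\zeta-\log|M(\zeta)|$. This gives (3) with the plus sign. The minus sign is symmetric.

Now let $\psi\in\mathcal U_\infty$. After multiplying by a cutoff equal to one near $[y_-,y_+]$, we may assume that $\psi$ has compact support. The functions
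$$p(t)=\mathbb E\psi(\epsilon+t),\qquad q(t)=\mathbb E[\chi(\epsilon)\psi(\epsilon+t)]$$
are smooth and compactly supported, and $p=0$ on some interval $[-t_0,t_0]$. Their Laplace transforms, with kernel $\mathrm e^{-zt}$, satisfy $\hat p=M\hat\psi$ and $\hat q=QM\hat\psi=Q\hat p$.

Split each transform into its parts over $t>0$ and $t<0$, and define
$$G=\hat q_+-Q\hat p_+=Q\hat p_--\hat q_-.$$
This function is entire of exponential type. In the sector $|y|\le x$ we have $|\hat q_+|=O(1/x)$ and $|\hat p_+|=O(\mathrm e^{-t_0x})$, while $|Q|\le\mathrm e^{o(x)}$ by (3). So $G\to0$ at infinity in that sector. The second expression gives the same conclusion in the opposite sector.

The two remaining sectors have opening $\pi/2$, so $G$ is bounded on them by the Phragmén–Lindelöf principle. Liouville's theorem gives $G=0$. Therefore
$$\mathbb E[\chi(\epsilon)\psi(\epsilon)]=q(0)=\lim_{x\to\infty}x\hat q_+(x)=\lim_{x\to\infty}xQ(x)\hat p_+(x)=0.\qquad∎$$

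**Lemma B.3.** *For $0\le k\le\infty$, the functions $\psi_{l,j}$ with $l\ge1$, and $j<0$ or $j>k$, lie in $\mathcal U_k$. Their span is dense in $\mathcal U_k$ for the $L_2(F)$ norm.*

*Proof.* We have $\mathbb E\psi_{l,j}(\epsilon+t)=[\mathrm e^{zt}]_{l,j}$. This is $0$ for $j<0$ and $(\rho_lt)^j/j!$ for $j\ge0$, which proves membership.

Let $\chi$ be orthogonal to all these functions, and define the meromorphic function $Q$ as in Lemma B.2. Then $[Q]_{l,j}=\mathbb E[\chi(\epsilon)\psi_{l,j}(\epsilon)]=0$ for the stated indices. By (L), $Q$ is entire. For $k=\infty$, Lemma B.2 finishes the proof.

For $k<\infty$, (L) also shows that $Q(z)=\sum_{j\le k}a_jz^j$. Compactly supported distributions are determined by their Laplace transforms, so
$$\mathbb E[\chi(\epsilon)\psi(\epsilon)]=\sum_{j=0}^ka_j\,\mathbb E\psi^{(j)}(\epsilon)\qquad\text{for all smooth }\psi. \tag{4}$$
The right side vanishes on $\mathcal U_k$. ∎

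**Proof of Proposition 3.2.** (i) The spaces $\mathcal U_k$ decrease with $k$, and $\mathcal U_0$ contains the identity. By the argument principle,
$$\mathbb E[\epsilon\,\psi_{l,-1}(\epsilon)]=[M'/M]_{l,-1}=\rho_l^{-1}\,\#\{\text{zeros of }M\text{ in }|z|<\rho_l\}. \tag{5}$$
By Lemma B.1(ii), this is positive for $l\ge8B/\sigma^2$. So the identity is not orthogonal to $\mathcal U_\infty$, and $\sigma_\infty^2<\sigma^2$.

(ii) By definition, $\sigma_1^2$ is the infimum of $\mathbb E\chi^2(\epsilon)$ over smooth $\chi$ with $\mathbb E\chi(\epsilon)=0$ and $\mathbb E\chi'(\epsilon)=1$. Centering cannot increase the objective, so the first constraint may be dropped. This gives $1/I(F)$.

For the second claim, integration by parts gives $\mathbb E\psi^{(j)}(\epsilon)=(-1)^j\int\psi f^{(j)}$. Hence $\mathcal U_k^\perp$ is spanned by $1,f'/f,\dots,f^{(k)}/f$. The constant is orthogonal to the other functions, and the inner products of the identity with this list are $0,-1,0,\dots,0$. The squared norm of its projection is therefore $(J^{-1})_{11}$.

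(iii) Take $\chi=\chi_\infty$. Its $Q$ is entire, by the proof of Lemma B.3. Choosing $s=1/x$ in (2) gives $u_\pm(x)\le\gamma\log x+O(1)$ as $x\to\infty$. By (3), $Q$ grows at most polynomially in the two horizontal sectors. Phragmén–Lindelöf extends this to the plane, so $Q$ is a polynomial.

By Cauchy–Schwarz and $M(2x)\le\mathrm e^{y_+x}M(x)$,
$$|Q(x)|\le\sigma_\infty M(2x)^{1/2}/M(x)\le\sigma_\infty\mathrm e^{u_+(x)/2}=O(x^{\gamma/2}).$$
So the degree of $Q$ is at most $m=\lfloor\gamma/2\rfloor$, and (4) shows that $\chi_\infty\perp\mathcal U_m$. Since $\mathcal U_\infty\subset\mathcal U_m$, it follows that $\chi_\infty=\chi_m$. ∎

### B.2 Asymptotic distribution

Define
$$T=\frac{\mathbb E[h\,\mathrm e^{z\epsilon}]}{M},\qquad U=\big([(h-T)\mathrm e^{z\epsilon}/M]_{l,j}\big),\qquad \beta=(\mathbb E UU^\top+L^{-1}\mathrm{Id})^{-1}\mathbb E[U\varphi].$$
Then $\mathbb EU=0$. By Lemma B.1(i), both $\|U\|$ and $\|\beta\|$ are at most $\mathrm e^{CL^2}$. Let $\bar M,\bar T,\bar c,\bar\Lambda$ be the quantities in Algorithm 1 with $\bar{\mathbb E}$ in place of $\mathbb P_n$.

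**Lemma B.4.** *Assume (a) and (b), but not necessarily (I). Then $\hat\Lambda=\bar\Lambda+\tilde O(n^{-1/2})$. Suppose further that $\mathbb P(\bar\Lambda=0)\to1$ and $\bar c=\tilde O(r_nn^{-1/2})$. Then*
$$\hat\delta-\delta=\mathbb P_n(\varphi-\beta^\top U)+o_p(n^{-1/2}),\qquad \hat V=\mathbb E(\varphi-\beta^\top U)^2+o_p(1).$$
*If in addition $\mathbb E(\varphi-\beta^\top U)^2\to V$, the algorithm has limit variance $V$.*

*Proof.* **The one-step estimator.** Pointwise,
$$|\Delta|+|\tilde h-h|+|\Gamma-\delta-\varphi|\le C\big(|\tilde\mu_0-\mu_0|+|\tilde\mu_1-\mu_1|+|\tilde e-e|\big). \tag{6}$$
Also $\bar{\mathbb E}\Gamma-\delta=\bar{\mathbb E}[(\tilde h-h)\Delta]=o_p(n^{-1/2})$ by (b). Apply the Chebyshev and Markov inequalities within each fold, conditionally on the other folds. This gives
$$\hat\delta_{\rm EIF}-\delta=\mathbb P_n\varphi+o_p(n^{-1/2}),\qquad \mathbb P_n(\Gamma-\hat\delta_{\rm EIF}-\varphi)^2=O_p(r_n^2). \tag{7}$$

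**The control variates.** By Cauchy's formula, the maximum modulus of an entire function on $|z|\le L+1$ is at most $L+2$ times its mean modulus on $|z|=L+2$. On that circle, $|\mathrm e^{zR}-\mathrm e^{z\epsilon}|\le\mathrm e^{CL}|\Delta|$. The same conditional argument, applied to the mean modulus, gives uniformly on $|z|\le L+1$
$$\begin{aligned}
\hat M-\bar M&=(\mathbb P_n-\mathbb E)\mathrm e^{z\epsilon}+\tilde O(r_nn^{-1/2})=\tilde O(n^{-1/2}),\\
\bar M-M&=\tilde O(r_n).
\end{aligned}$$
The corresponding statements hold for $\hat A=\mathbb P_n[\tilde h\mathrm e^{zR}]$ and $\bar A=\bar{\mathbb E}[\tilde h\mathrm e^{zR}]$, with $h\mathrm e^{z\epsilon}$ in place of $\mathrm e^{z\epsilon}$.

By Lemma B.1(i), with probability tending to one, $|\hat M|$ and $|\bar M|$ exceed $\mathrm e^{-CL^2}/2$ on all $L$ circles. On these circles,
$$\hat T-\bar T=\frac{(\hat A-\bar A)-\bar T(\hat M-\bar M)}{\hat M}=\mathbb P_n\frac{(h-T)\mathrm e^{z\epsilon}}{M}+\tilde O(r_nn^{-1/2}).$$
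The vectors have at most $2L^2$ entries. Using (6) again, we obtain
$$\hat c=\bar c+\mathbb P_nU+\tilde O(r_nn^{-1/2}),\qquad \mathbb P_n\|\hat U-U\|^2=\tilde O(r_n^2). \tag{8}$$

**The model check.** The sets $\{X\le x,W=w\}$ form a VC class. For any function $u$ with $|u|\le1$, the VC maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives
$$\mathbb E\sup_{x,w}\big|(\mathbb P_n-\mathbb E)\big(\mathbf 1\{X\le x,W=w\}u(Z)\big)\big|\le Cn^{-1/2}.$$
Apply this within each fold, conditionally on the others, to a rescaling of $\mathrm e^{zR}$, and integrate over the circles. Every coefficient $[\,\cdot\,]_{l,j}$ is bounded by the mean modulus on its circle. Together with the bounds on $\hat M$ and $\bar M$, this gives $\hat\Lambda=\bar\Lambda+\tilde O(n^{-1/2})$.

**Conclusion.** Under the further hypotheses, step 4 leaves $\hat\beta$ unchanged with probability tending to one. The sample and population ridge matrices have inverses of norm at most $L$. So (7) and (8) give $\hat\beta-\beta=\tilde O(r_n)$. Since $\mathbb P_nU=\tilde O(n^{-1/2})$,
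$$\hat\beta^\top\hat c=\beta^\top\mathbb P_nU+\tilde O(r_nn^{-1/2}),\qquad \hat V=\mathbb E(\varphi-\beta^\top U)^2+\tilde O(r_n).$$
This proves both expansions. Finally, $|\varphi-\beta^\top U|\le\mathrm e^{CL^2}=o(\sqrt n)$, so the Lindeberg central limit theorem applies. If $V=0$, Chebyshev's inequality suffices. ∎

**Proof of Theorem 4.1.** Part (i) holds because zero is a feasible coefficient in step 3.

**Exact centering.** Let $q(z)=\mathbb E[\mathrm e^{z\epsilon}\mid X,W]/M(z)$. Suppose that, almost surely, $q$ has no pole in $|z|\le\rho_L$. This holds under (I), where $q=1$. By the maximum principle, $|q|\le\mathrm e^{CL^2}$ on the disc, and $\mathbb Eq=1$. Hence $\bar{\mathbb E}[q\,\mathrm e^{z\Delta}]=1+\tilde O(r_n)$ uniformly on the disc.

With probability tending to one, this function has no zero there. On that event, for every bounded weight $u(X,W)$, which may depend on the fit,
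$$\frac{\bar{\mathbb E}[u\,\mathrm e^{zR}]}{\bar M}=\frac{\bar{\mathbb E}[u\,q\,\mathrm e^{z\Delta}]}{\bar{\mathbb E}[q\,\mathrm e^{z\Delta}]}$$
has no pole in the disc. By (L), $\bar\Lambda=0$ and $\bar c_{l,j}=0$ for all $j<0$. So Lemma B.4 applies.

For fixed $L$, the limit variance is $\mathbb E(\varphi-\beta^\top U)^2$. It is at most $V_{\rm EIF}$, because $\beta$ minimizes the population ridge criterion. It is also positive. Indeed, $\mathbb E[U(\varphi-\beta^\top U)]=\beta/L$, so a zero residual would force $\beta=0$ and then $\varphi=0$.

**Parts (ii) and (iii).** Under (I), $\mathbb E[h\mid X]=0$ gives $T=0$. Thus $U=h\,\boldsymbol\psi(\epsilon)$, where $\boldsymbol\psi=(\psi_{l,j})$, and
$$\mathbb E(\varphi-\beta^\top U)^2=V_0+Hv_L,\qquad v_L=\mathbb E(\epsilon-\beta^\top\boldsymbol\psi(\epsilon))^2.$$
Here $\beta$ minimizes $H\,\mathbb E(\epsilon-\beta^\top\boldsymbol\psi(\epsilon))^2+\|\beta\|^2/L$. As above, $0<v_L\le\sigma^2$. If $L\ge8B/\sigma^2$, then (5) shows that the criterion has a non-zero gradient at the origin, so $v_L<\sigma^2$.

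For any fixed, finitely supported coefficient vector $\beta_0$ and all large $L$,
$$\sigma_\infty^2\le v_L\le\mathbb E(\epsilon-\beta_0^\top\boldsymbol\psi(\epsilon))^2+\|\beta_0\|^2/(HL).$$
Lemma B.3 now gives $v_L\to\sigma_\infty^2$. Lemma B.4 and Proposition 3.2(i) complete both parts.

**Part (iv).** If $q$ almost surely has no pole in $|z|\le\rho_L$, the centering step proves the claim. Otherwise, by (L), there is a $j<0$ such that $[q]_{L,j}\ne0$ with positive probability. Orthants determine finite signed measures, so
$$\mathbb E\big(\mathbf 1\{X\le x,W=w\}[q]_{L,j}\big)\ne0$$
for some $(x,w)$. The corresponding coefficient in $\hat\Lambda$ converges in probability to this number. Hence $\hat\beta=0$ with probability tending to one, and by (7) the limit variance is $V_{\rm EIF}$. ∎

**Proof of Theorem 4.2.** Only the coefficients $\bar c_{l,j}$ with $k<j\le L$ need a new argument. Fix such a $j$ and put $s=(\bar{\mathbb E}|\Delta|^j)^{1/j}$. As in (1),
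$$\bar T(z)=\frac{\bar{\mathbb E}[\tilde h\,\mathrm e^{z\Delta}]}{\bar{\mathbb E}[\mathrm e^{z\Delta}]}=\sum_{i\ge0}t_iz^i.$$
Let $C_0$ bound $|\tilde h|$. For $i\le j$, the $i$th Taylor coefficients of the numerator and denominator have modulus at most $C_0s^i$ and $s^i$. The denominator has constant term one. Therefore
$$|t_i|\le C_0s^i+\sum_{m=1}^is^m|t_{i-m}|,$$
and induction gives $|t_i|\le C_0(2s)^i$. On the event in the centering step, (L) and (d) give
$$|\bar c_{l,j}|=\rho_l^j|t_j|\le C_0(2\rho_l)^j(2B)^{j-k-1}\,\bar{\mathbb E}|\Delta|^{k+1}=\tilde O(r_nn^{-1/2}),$$
uniformly in $l$ and $j$. So Lemma B.4 applies, and the rest of the preceding proof goes through with Lemma B.3 at order $k$. ∎

**Remark B.5.** Under (I), the constants in these proofs depend on the law of the data only through $B$, $\eta$, $d$ and $F$. Theorem 4.1(iii) and its analogue of order $k$ therefore hold along sequences of laws that share these quantities, provided $V_0$ converges and $H$ has a positive limit.

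**Proof of Corollary 4.3.** Define $D$, $h$ and $\varphi$ with $\hat\tau_1=\hat\tau$ and $\hat\tau_2=\tau$, so that $\delta=\phi(\hat\tau)$. Inequality (6) still holds. The bias $\bar{\mathbb E}\Gamma-\delta$ equals $-\bar{\mathbb E}(\tilde\tau-\tau)^2$ plus a term controlled by the products in (b). It is thus $o_p(n^{-1/2})$, and (7) holds. The rest of the proof of Theorem 4.2 is unchanged, and $\sigma_1^2=1/I(F)$. ∎

### B.3 Lower bound

Let $\nu$ be a symmetric probability law on $[-s,s]$, and let $\xi\sim\nu$ be independent of $\epsilon$. For a bounded function $b$ with $\mathbb Eb(\xi)=0$, put $S_b(y)=\mathbb E[b(\xi)\mid\epsilon+\xi=y]$.

**Lemma B.6.** *For $1\le k\le\infty$ and $s,\omega\in(0,1)$, one can choose $\nu$ and $b$ so that*
$$\mathbb E[\xi b(\xi)]=\sigma_k^2,\qquad \mathbb ES_b^2(\epsilon+\xi)\le(1+\omega)\sigma_k^2.$$
*For $k<\infty$, one can also ensure that $\|b\|_\infty\le Cs^{-k}/\omega$.*

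*Proof.* If $\sigma_k=0$, take $b=0$. Suppose from now on that $\sigma_k>0$.

**Finite $k$.** Formula (4) holds for $\chi_k$. Testing it on $\psi=1$ and $\psi(y)=y$ gives $a_0=0$ and $a_1=\sigma_k^2$. Fix a smooth symmetric density $p$ supported in $(-1,1)$, and put $p_s(t)=p(t/s)/s$. Let $\nu$ have density $\nu(t)=(p_s(t)+\omega/(2s))/(1+\omega)$ on $[-s,s]$, and set
$$b(t)=\frac1{\nu(t)}\sum_{j=1}^k(-1)^ja_jp_s^{(j)}(t).$$
The bound on $\|b\|_\infty$ is immediate. Integration by parts gives $\mathbb Eb(\xi)=0$ and $\mathbb E[\xi b(\xi)]=a_1$. For smooth $\psi$, integration by parts, (4) and Cauchy–Schwarz give
$$\mathbb E[(S_b\psi)(\epsilon+\xi)]=\int p_s(t)\,\mathbb E[\chi_k(\epsilon)\psi(\epsilon+t)]\,dt\le\sigma_k\big((1+\omega)\,\mathbb E\psi^2(\epsilon+\xi)\big)^{1/2}.$$
Smooth functions are dense in $L_2$ of the law of $\epsilon+\xi$, so this proves the bound on $S_b$.

**The case $k=\infty$.** Let $\nu$ be uniform. In $L_2$ of the law of $\epsilon+\xi$, let $\chi$ be the projection of the identity onto the closure of the linear space $\{S_b\}$. For every admissible $b$,
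$$\mathbb E[b(\xi)\chi(\epsilon+\xi)]=\mathbb E[(\epsilon+\xi)S_b(\epsilon+\xi)]=\mathbb E[\xi b(\xi)].$$
Since $\chi$ has mean zero, it follows that $\mathbb E\chi(\epsilon+t)=t$ for almost every $|t|<s$.

Take $0<s'<s''<s$. The density of $\epsilon+\xi$ is $F([y-s,y+s])/(2s)$. It is bounded away from zero on the compact set $\mathcal K=\mathrm{supp}\,F+[-s'',s'']$, so $\chi\mathbf 1_{\mathcal K}$ is Lebesgue integrable. Let $\chi_p$ be its convolution with a smooth symmetric density $p$ supported in $[-s',s']$. Then $\chi_p$ is smooth, and $\mathbb E\chi_p(\epsilon+t)=t$ for $|t|<s''-s'$.

Thus $y\mapsto y-\chi_p(y)$ belongs to $\mathcal U_\infty$. By Jensen's inequality,
$$\sigma_\infty^2\le\mathbb E\chi_p^2(\epsilon)\le2s\|p\|_\infty\,\mathbb E\chi^2(\epsilon+\xi).$$
The factor $2s\|p\|_\infty$ can be made arbitrarily close to one. Hence $v:=\mathbb E\chi^2(\epsilon+\xi)\ge\sigma_\infty^2$.

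Now choose $b$ with $S_b$ close to $\chi$. Both $\mathbb E[\xi b(\xi)]$ and $\mathbb ES_b^2(\epsilon+\xi)$ are then close to $v$. Multiplying $b$ by $\sigma_\infty^2/\mathbb E[\xi b(\xi)]$ gives the claim. ∎

**Proof of Theorem 4.4.** We first prove
$$\limsup_n\pi_n(s_n,t)\le\pi^{(k)}(t) \tag{9}$$
in two cases: $k<\infty$ with $s_n$ as in part (ii), and $k=\infty$ with $s_n=s\in(0,1)$ fixed. We may assume $V_k>0$. Fix $\omega$ and take $\nu,b$ from Lemma B.6. In both cases $\|b\|_\infty=o(\sqrt n)$ and $\sqrt n\,s_n\to\infty$. The functions $D$ and $h$ are computed under $P^\circ$, and we write $\dot D=D-\delta(P^\circ)$.

**An auxiliary submodel.** For $\theta=u/\sqrt n$ with $u$ fixed and $n$ large, define $\mathbb Q_\theta$ as follows. Draw $X$ from $(1+\theta\dot D)P_X^\circ$ and $W$ with propensity $e$. Then draw $\xi$ from $(1+\theta h(X,W)b)\nu$, draw $\epsilon\sim F$ independently, and set $Y=\mu_W^\circ(X)+\xi+\epsilon$. We have
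$$\frac{d\mathbb Q_\theta}{d\mathbb Q_0}=\big(1+\theta\dot D(X)\big)\big(1+\theta h(X,W)S_b(Y-\mu_W^\circ(X))\big).$$
The regressions under $\mathbb Q_\theta$ are $\mu_w^\circ(x)+\theta\sigma_k^2h(x,w)$. Since $\mathbb E[-2g(X)(h(X,1)-h(X,0))]=H$,
$$\delta(\mathbb Q_\theta)=\delta(P^\circ)+\theta V_k+O(\theta^2). \tag{10}$$

Under $\mathbb Q_0$, the scores $\dot D$ and $hS_b$ are centered, uncorrelated and uniformly $o(\sqrt n)$. It suffices to prove the bound along subsequences on which their total variance $V_0+H\,\mathbb ES_b^2$ converges, say to $\mathcal I\le(1+\omega)V_k$. Let $\ell_u$ be the likelihood ratio of $n$ observations. A Taylor expansion and the Lindeberg theorem give
$$\log\ell_u=u\,\mathbb Z_n-u^2\mathcal I/2+o_p(1),\qquad \mathbb Z_n\to_d\mathcal N(0,\mathcal I).$$

**A bound within the submodel.** Fix $t<t'<t''$ and an integer $m$. Put $u_i=2it''/V_k$ and $\theta_i=u_i/\sqrt n$ for $1\le i\le m$. By (10), for large $n$ and any estimator, the events $E_i=\{\sqrt n|\check\delta-\delta(\mathbb Q_{\theta_i})|\le t'\}$ are disjoint. With $\Phi$ the standard normal distribution function,
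$$\sum_{i=1}^m\mathbb Q_{\theta_i}^n(E_i)\le\mathbb E_{\mathbb Q_0^n}\max_i\ell_{u_i}\longrightarrow1+(m-1)\big(2\Phi(t''\sqrt{\mathcal I}/V_k)-1\big). \tag{11}$$
The expectations converge because each $\ell_{u_i}$ is non-negative and has mean one, as does its weak limit. It is therefore uniformly integrable. The limit in (11) is the integral of the maximum of $m$ unit normal densities whose means are spaced by $2t''\sqrt{\mathcal I}/V_k$.

**Transfer to the model.** The law $\mathbb Q_\theta$ need not satisfy (I), but $\mathbb Q_\theta^n$ is close to a mixture of laws that do. Partition $\mathbb R^d$ into $n^3$ cells of equal $P_X^\circ$-mass. Attach independent uniform variables $\zeta_{c,w}$ to the cells $c$ and arms $w$. For $x$ in cell $c$, let $\mu_w(x)-\mu_w^\circ(x)$ be the $\zeta_{c,w}$-quantile of $(1+\theta h(x,w)b)\nu$.

Let $P_\zeta$ have these regressions, covariate law $(1+\theta\dot D)P_X^\circ$, propensity $e$ and independent noise $F$. For large $n$, every $P_\zeta$ lies in $\mathcal P(s_n)$.

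Given that the $n$ covariates fall in distinct cells, the mixture $\mathbb E_\zeta P_\zeta^n$ coincides with $\mathbb Q_\theta^n$. Their total variation distance is therefore $O(1/n)$. Moreover, $\delta(P_\zeta)$ has mean $\delta(\mathbb Q_\theta)$ and is a sum of $n^3$ independent terms of size $O(n^{-3})$, so its variance is $O(n^{-3})$. Hence, for each $i$ and uniformly over estimators,
$$\inf_{P\in\mathcal P(s_n)}P\big(\sqrt n|\check\delta-\delta(P)|\le t\big)\le\mathbb Q_{\theta_i}^n(E_i)+o(1).$$
Average over $i$, and apply (11) with $\mathcal I\le(1+\omega)V_k$. Letting $m\to\infty$, $t''\downarrow t$ and $\omega\downarrow0$ proves (9).

**Shrinking radii for $k=\infty$.** By (9), there are integers $n_2<n_3<\cdots$ such that $\pi_n(1/m,t)\le\pi^{(\infty)}(t)+1/m$ for all $n\ge n_m$ and for the first $m$ values of $t$ in an enumeration of the positive rationals. Put $s_n^*=1/m$ for $n_m\le n<n_{m+1}$. The function $\pi_n$ is non-increasing in $s$ and non-decreasing in $t$, and $\pi^{(\infty)}$ is continuous on $t>0$. So (9) holds for all $s_n\ge s_n^*$ and all $t>0$.

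**Attainment.** Take $\tilde\mu_w=\mu_w^\circ$ and $\tilde e=e$. Let $r_n=\max(s_n,n^{-1/2})$ in part (i), and $r_n=\max(s_n,\sqrt n\,s_n^{k+1},n^{-1/2})$ in part (ii). Choose $L$ as in Theorem 4.1(iii).

Every sequence $P_n\in\mathcal P(s_n)$ eventually satisfies (a)–(c), with $B+1$ in place of $B$. In part (ii) it also satisfies (d). Its values of $V_0$ and $H$ converge to those of $P^\circ$. By Remark B.5, $\sqrt n(\hat\delta-\delta(P_n))\to_d\mathcal N(0,V_k)$ along every such sequence. This gives $\liminf_n\pi_n(s_n,t)\ge\pi^{(k)}(t)$ and completes the proof. ∎
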